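\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal transport onto convex sets can tear the half-sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The uniform measure on the half-sphere is known to be sent by a contraction onto the uniform measure on any convex body it contains. We show that the optimal map between these measures need not even be continuous in the interior. In every dimension $n\geq2$ it can jump by almost $\pi$ across a locally separating set, for a smooth strictly convex target filling almost one half of the half-sphere. This holds for the quadratic cost and for the cost $-\log(1+x\cdot y)$, among others. For the latter cost we prove that the proportion one half is optimal. Its optimality for the quadratic cost is left open.
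\end{abstract}

\maketitle

\section{Introduction}

This note examines how badly optimal transport can behave between the half-sphere and its convex subsets. Our starting point is a recent theorem of Aryan, Han and Zhu \cite[Theorem 1.4]{AHZ}:

\begin{thm}\label{thm:AHZ}
Let $K$ be a closed convex subset, with positive volume, of the half-sphere of dimension $n\geq2$. There is a $1$-Lipschitz homeomorphism from the half-sphere onto $K$ that preserves normalized volume.
\end{thm}

This is a spherical analogue of Caffarelli's contraction theorem \cite{Caf00}. Beck and Jerison \cite{BJ21} had asked for more, namely that the quadratic optimal map be a contraction, and that log-concave weights be allowed on $K$. Fathi, Fradelizi, Gozlan and Zugmeyer \cite{FFGZ} gave a negative answer. They showed that concentrated weights make the Lipschitz constant of the optimal map arbitrarily large, and raised the question that Theorem \ref{thm:AHZ} answers. It is also observed in \cite{AHZ} that the optimal map onto a quarter of the two-dimensional sphere is not Lipschitz. In all these examples the map is continuous in the open half-sphere, and the Lipschitz bound breaks down at the equator.

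In Euclidean space, convexity of the target guarantees interior continuity of the optimal map between uniform measures \cite{Caf92}. For other costs, regularity theory relies on $c$-convexity of the target \cite{MTW,Loe09}, which geodesically convex sets need not have. Without it, suitably chosen densities produce discontinuities \cite{MTW}. This says nothing about the present problem, in which both densities are constant and only $K$ may be chosen.

Throughout, $n\geq2$ and $d$ is the geodesic distance on $\Sd^n\subset\R^{n+1}$. We write $e_1,\dots,e_{n+1}$ for the canonical basis, $N=e_{n+1}$ for the north pole, and $\Sd^n_+$, $\Sd^n_{++}$ for the closed and open half-spheres centered at $N$. The uniform probability measures on $\Sd^n$, $\Sd^n_+$ and $K$ are $\sigma$, $\sigma_+$ and $\sigma_K$. A cost $c(x,y)=h(d(x,y))$ is called \emph{admissible} if either
\[
h\in C^1([0,\pi])\cap C^2((0,\pi)),\qquad h'(0)=0,\qquad h''>0\text{ on }(0,\pi),
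\]
or $c(x,y)=-\log(1+x\cdot y)$. The first case covers $d^p$ for all $p>1$. The second, which we call the \emph{logarithmic cost}, is the reflector antenna cost up to the change $y\mapsto-y$; it also has $h'(0)=0$ and $h''>0$. Given an admissible cost, let $T_K$ be the optimal map from $\sigma_+$ to $\sigma_K$.

Two weak forms of the question of Beck and Jerison survive the known examples:
\begin{itemize}
\item[(a)] Is $T_K$ continuous on $\Sd^n_{++}$, at least when $K$ is smooth and strictly convex?
\item[(b)] For the quadratic cost, is the Lipschitz constant of $T_K$ bounded in terms of $n$, once $K$ has been moved to a good position in $\Sd^n_+$?
\end{itemize}
Section \ref{sec:tear} shows that both fail. For every admissible cost, $T_K$ can jump by almost $\pi$ in the interior, while $\sigma_+(K)$ is almost $1/2$ and $K$ almost reaches $N$ (Theorem \ref{thm:tear}). Clearly no jump can exceed $\pi$. Section \ref{sec:pole} shows that, for the logarithmic cost, the other two limits are also exact: if $N\in K$, and in particular if $\sigma_+(K)\geq1/2$, then $T_K$ contracts the hyperbolic metric of $\Sd^n_{++}$. We do not prove such a converse for the quadratic cost.

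By a \emph{convex body} we mean a closed set $K\subset\Sd^n$ with nonempty interior such that the cone $\R_+K$ is convex. A function on $K$ is \emph{geodesically convex} if it is convex along geodesics of length less than $\pi$. We say that a map $T$ \emph{tears with amplitude $a>0$} if there are a connected open set $U\subset\Sd^n_{++}$ and disjoint nonempty open sets $U_+,U_-\subset U$, whose union has full measure in $U$, such that
\[
d(T(x),T(\tilde x))\geq a\qquad\text{for almost all }(x,\tilde x)\in U_+\times U_-.
\]
The set $U\cap\partial U_+\cap\partial U_-$ then disconnects $U$, so it has positive $(n-1)$-dimensional Hausdorff measure. Every version of $T$ has oscillation at least $a$ at each of its points.

\section{Singularities of optimal maps from the half-sphere to convex sets}\label{sec:tear}

\subsection{Optimal transport maps are not continuous in general}

Write $y=(y_1,y_2,y'')$ with $y''\in\R^{n-1}$. For $0<\alpha<\pi/2$, consider the convex bodies
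\[
D_\alpha=\{y\in\Sd^n:|y''|\leq y_1\tan\alpha\},\qquad K_\alpha=D_\alpha\cap\Sd^n_+.
\]
Both are unions of half great circles from $e_2$ to $-e_2$. For $n=2$, $K_\alpha$ is a lune of angle $\alpha$ with one side on the equator.

\begin{thm}\label{thm:tear}
Fix an admissible cost, $\alpha\in(0,\pi/2)$ and $\varepsilon\in(0,1)$. If a convex body $K\subset\Sd^n_+$ is close enough to $K_\alpha$ in the Hausdorff distance, then $T_K$ tears with amplitude $\pi-\varepsilon$.

In particular, $T_K$ tears with amplitude $\pi-\varepsilon$ for some smooth strictly convex body $K\subset\Sd^n_{++}$ such that
\[
\sigma_+(K)>\tfrac12-\varepsilon\qquad\text{and}\qquad d(N,K)<\varepsilon.
\]
\end{thm}

\begin{rem}
No symmetry is required of $K$. For the very same targets, Theorem \ref{thm:AHZ} provides transport maps that are $1$-Lipschitz homeomorphisms.
\end{rem}

We first collect standard facts about duality. Let $\nu$ be a probability measure on $\Sd^n$ with bounded density. A pair of continuous functions $(u,v)$ on $\Sd^n$ is \emph{feasible} if $u(x)+v(y)+c(x,y)\geq0$ for all $x,y$. It is \emph{conjugate} if
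\[
u(x)=\max_y\,(-c(x,y)-v(y)),\qquad v(y)=\max_x\,(-c(x,y)-u(x)),\qquad\min v=0.
\]
By Kantorovich duality \cite[Theorem 5.10]{Vil}, the infimum of
\[
J_\nu(u,v)=\int u\,d\sigma+\int v\,d\nu
\]
over feasible pairs, or equivalently over conjugate pairs, is minus the optimal cost between $\sigma$ and $\nu$.

\begin{lem}\label{lem:dual}
For an admissible cost, $J_\nu$ has a unique conjugate minimizer $(u,v)$. Set $\Gamma(x)=\{y:u(x)+v(y)+c(x,y)=0\}$.
\begin{enumerate}
\item[(i)] For almost every $x$, $\Gamma(x)=\{T(x)\}$, where $T$ is the unique optimal map from $\sigma$ to $\nu$. If $(\tilde u,\tilde v)$ is a feasible minimizer and $\tilde u$ is Lipschitz, then $\tilde u-u$ is constant.
\item[(ii)] Let $\nu_j\to\nu$ weakly, with uniformly bounded densities. If $y_j\in\Gamma_j(x_j)$ and $(x_j,y_j)\to(x,y)$, then $y\in\Gamma(x)$. In particular $T_j\to T$ almost everywhere.
\item[(iii)] Every isometry preserving $\nu$ preserves $u$ and $v$. If the reflection in $a^\perp$ preserves $\nu$, then $(x\cdot a)(y\cdot a)\geq0$ whenever $y\in\Gamma(x)$.
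\end{enumerate}
\end{lem}

\begin{proof}
Conjugate pairs with $J_\nu\leq A$ are bounded and Lipschitz, with constants depending only on $c$, $n$, $A$ and $\|d\nu/d\sigma\|_\infty$. This is clear when $c$ is Lipschitz. For the logarithmic cost, let $x_0$ and $y_0$ minimize $u$ and $v$. Then
\[
\log(1+x\cdot y_0)\leq u(x)\leq\log2,\qquad\log(1+x_0\cdot y)\leq v(y)+u(x_0)\leq\log 2.
\]
Integrating the lower bounds shows that $u(x_0)$ is bounded below. So $u$ and $v$ are bounded, and $e^u,e^v$ are maxima of affine functions with bounded slopes. In both cases a minimizer exists by the Arzel\`a--Ascoli theorem.

Point (i) is McCann's argument \cite{McC}. Optimal plans are concentrated on $\{y\in\Gamma(x)\}$. Suppose that $u$ is differentiable at $x$ and $y\in\Gamma(x)$. Then $y\neq-x$, because at $-y$ the function $c(\cdot,y)$ is infinite or has a conical maximum. Hence $\nabla u(x)=-\nabla_xc(x,y)$, which determines $y$ since $h'$ is injective. The same reasoning gives $\nabla\tilde u=\nabla u$ almost everywhere, and uniqueness follows.

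In (ii), every uniform limit point of $(u_j,v_j)$ is a conjugate minimizer of $J_\nu$. So $(u_j,v_j)\to(u,v)$ uniformly, which gives the claim. In (iii), invariance follows from uniqueness. For the reflection $\tau$ it yields $c(x,y)\leq c(x,\tau y)$, that is $x\cdot y\geq x\cdot\tau y$.
\end{proof}

When $\nu$ is supported in $\Sd^n_+$, we follow \cite{FFGZ} and apply the lemma to the average of $\nu$ and its mirror image across the equator. By (iii), the restriction of $T$ to $\Sd^n_+$ sends $\sigma_+$ to $\nu$. By duality and (i), it is the unique optimal map between them.

The main step is to show that $-e_1$ is sent only to the two tips of $D_\alpha$.

\begin{prop}\label{prop:tips}
For an admissible cost and $\nu=\sigma_{D_\alpha}$, one has $\Gamma(-e_1)\cap D_\alpha=\{e_2,-e_2\}$.
\end{prop}

The proof combines polarization, in the sense of \cite{BT}, with a comparison of volumes in the spirit of Loeper \cite{Loe09}.

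\begin{proof}
Write $D=D_\alpha$. The set $\Gamma(x)\cap D$ is nonempty for almost every $x$, hence for every $x$ by compactness. For $x=-e_1$ it is symmetric in $y_2$. So it suffices to exclude points other than $\pm e_2$.

\smallskip
\emph{Step 1: $v(y^*)\leq v(y)$ for all $y$, where $y^*=(y_1,\sqrt{1-y_1^2},0)$.}
By the symmetries of $D$, we may assume that $y=y_1e_1+\sqrt{1-y_1^2}\,b$, where $b\neq\pm e_2$ is a unit vector in the plane spanned by $e_2,e_3$. Let $s(z),t(z)$ be the coordinates of a point $z$ along the orthogonal directions $e_2-b$ and $e_2+b$. Let $\tau$ be the reflection changing the sign of $s$, which exchanges $e_2$ and $b$. Let $\iota$ change the signs of both $s$ and $t$. It preserves $D$, hence $u$ and $v$. Set
\[
\Omega=\{z\in\Sd^n:s(z)t(z)\geq0\}=\{z\in\Sd^n:|z\cdot e_2|\geq|z\cdot b|\}.
\]
For $z\in\Omega$ we have $(\tau z)_1=z_1$ and $|(\tau z)_2|\leq|z_2|$, so
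\begin{equation}\label{eq:polar}
\mathbf 1_D(\tau z)\leq\mathbf 1_D(z).
\end{equation}

On $\Omega$ define $u^\#=\max(u,u\circ\tau)$ and $v^\#=\min(v,v\circ\tau)$. Outside $\Omega$ use the same formulas with $\max$ and $\min$ exchanged. On $\{st=0\}$ we have $\tau z\in\{z,\iota z\}$, so the two definitions agree there. Thus $u^\#$ and $v^\#$ are Lipschitz and $\iota$-invariant.

Let us check that this pair is feasible. For $\iota$-invariant functions, feasibility is unchanged if $c$ is replaced by $\bar c(x,z)=\min(c(x,z),c(x,\iota z))$. When the other coordinates are fixed, $\bar c$ is a decreasing function of $|s(x)s(z)+t(x)t(z)|$. Hence, for $x,z\in\Omega$,
\[
c_1:=\bar c(x,z)=\bar c(\tau x,\tau z)\ \leq\ c_2:=\bar c(x,\tau z)=\bar c(\tau x,z).
\]
Both $u(x)+v(z)$ and $u(\tau x)+v(\tau z)$ are at least $-c_1$. Each of $u^\#(x)+v^\#(z)$ and $u^\#(\tau x)+v^\#(\tau z)$ is a maximum plus a minimum, so it is at least $-c_1$ too. The two remaining constraints hold because any sum of an element of $\{u(x),u(\tau x)\}$ and an element of $\{v(z),v(\tau z)\}$ is at least $-c_2$.

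Now $\int u^\#d\sigma=\int u\,d\sigma$, and by \eqref{eq:polar}
\[
\int_D(v^\#-v)\,d\sigma=\int_\Omega(v^\#-v)(\mathbf 1_D-\mathbf 1_D\circ\tau)\,d\sigma\leq0.
\]
So $(u^\#,v^\#)$ is a minimizer, and $u^\#=u$ by Lemma \ref{lem:dual}(i). As $v$ is the smallest function making $(u,v)$ feasible, $v\leq v^\#$. Therefore $v\leq v\circ\tau$ on $\Omega$. Since $y^*\in\Omega$ and $\tau y^*=y$, Step 1 follows.

\smallskip
\emph{Step 2: comparison of volumes.}
Suppose that $y\in\Gamma(-e_1)\cap D$ and $y\neq\pm e_2$, so that $y_1>0$. Since $c(-e_1,y^*)=c(-e_1,y)$, Step 1 gives $y^*\in\Gamma(-e_1)$. Write $y^*=\gamma(r_0)$, where $\gamma(r)=\cos r\,e_1+\sin r\,e_2$ and $0\leq r_0<\pi/2$. For the logarithmic cost $r_0>0$, since $c(-e_1,y^*)$ is finite.

Fix $r_0<r_1<r_2<\pi/2$. For small $\delta$, the closed ball $B_\delta$ of radius $\delta$ around $\gamma(r_2)$ lies in $D\cap\{z_2>0\}$. Let $x$ be such that $\Gamma(x)$ contains a point $z\in B_\delta$. By Lemma \ref{lem:dual}(iii), $x_2\geq0$. Below, $C$ denotes positive constants independent of $x$, $z$ and $\delta$. Set $\Phi=c(x,\cdot)-c(-e_1,\cdot)$. The relations $z\in\Gamma(x)$ and $y^*\in\Gamma(-e_1)$ give
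\begin{equation}\label{eq:mono}
\Phi(z)\leq\Phi(\gamma(r_0)).
\end{equation}

We have $d(-e_1,\gamma(r))=\pi-r$. Since $\arccos'\leq-1$, for $r\in[r_0,r_2]$,
\[
\pi-r-d(x,\gamma(r))\geq(x+e_1)\cdot\gamma(r)=\tfrac12|x+e_1|^2\cos r+x_2\sin r\geq0.
\]
It follows that, for $r\in(r_0,r_2]$,
\[
\frac{d}{dr}\Phi(\gamma(r))\geq h'(\pi-r)-h'(d(x,\gamma(r)))\geq0.
\]
Because $h''$ is positive and continuous, on $[r_1,r_2]$ the middle term is at least $C^{-1}(\pi-r-d(x,\gamma(r)))$. Integrating and using \eqref{eq:mono}, we get
\[
|x+e_1|^2+x_2\leq C\big(\Phi(\gamma(r_2))-\Phi(z)\big).
\]

On the other hand, $|\nabla\Phi|\leq C|x+e_1|$ on $B_\delta$. For $x$ near $-e_1$ this holds because $c$ is $C^2$ near $(-e_1,\gamma(r_2))$. For the other $x$ it holds because $\nabla\Phi$ is bounded, the set $\{x_2\geq0\}$ being at positive distance from $-B_\delta$. Thus
\[
|x+e_1|^2+x_2\leq C\delta\,|x+e_1|,
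\]
whence $|x+e_1|\leq C\delta$ and $0\leq x_2\leq C\delta^2$. Such points form a set of measure at most $C\delta^{n+1}$. Therefore
\[
C^{-1}\delta^n\leq\sigma_D(B_\delta)=\sigma(T^{-1}(B_\delta))\leq C\delta^{n+1},
\]
which is false for small $\delta$.
\end{proof}

As in Caffarelli's example of a discontinuous Brenier map \cite{Caf92}, the singularity passes to nearby targets by stability.

\begin{proof}[Proof of Theorem \ref{thm:tear}]
Let $O_\pm$ be the open ball of radius $\varepsilon/2$ around $\pm e_2$, and let $\Gamma$ be as in Proposition \ref{prop:tips}. By that proposition and compactness, there is a small open ball around $-e_1$ whose intersection $U$ with $\Sd^n_{++}$ satisfies
\[
\Gamma(x)\cap K_\alpha\subset O_+\cup O_-\qquad\text{for all }x\in\overline U.
\]
By Lemma \ref{lem:dual}(iii), $T_{K_\alpha}(x)\in O_\pm$ for almost every $x\in U$ with $\pm x_2>0$.

Let $K^j\subset\Sd^n_+$ be convex bodies converging to $K_\alpha$. By convexity their indicator functions converge almost everywhere, so Lemma \ref{lem:dual}(ii) applies to the symmetrized measures. For large $j$ it gives $\Gamma_j(x)\cap K^j\subset O_+\cup O_-$ for all $x\in\overline U$. Set
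\[
U_\pm=\{x\in U:\Gamma_j(x)\cap K^j\subset O_\pm\}.
\]
These sets are open because $\Gamma_j$ has a closed graph, and disjoint because $\Gamma_j(x)\cap K^j\neq\emptyset$ on $U$. Their union has full measure in $U$ by Lemma \ref{lem:dual}(i). Both are nonempty for large $j$, since $T_{K^j}\to T_{K_\alpha}$ almost everywhere. As $d(O_+,O_-)=\pi-\varepsilon$, the first assertion follows.

When $\alpha\to\pi/2$, we have $\sigma_+(K_\alpha)\to1/2$ and $d(N,K_\alpha)\to0$. Moreover $K_\alpha$ is a Hausdorff limit of smooth strictly convex bodies contained in $\Sd^n_{++}$, as one sees by central projection onto $\{y_{n+1}=1\}$. This gives the second assertion.
\end{proof}

\subsection{Moving the target does not restore a Lipschitz bound}

Theorem \ref{thm:tear}, like the quarter-sphere example of \cite{AHZ}, uses a particular position of the target. The next result holds in all positions and answers question (b).

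\begin{prop}\label{prop:position}
Let $c=d^2$ and $L>0$. If $\alpha$ is small enough, then $T_K$ fails to be $L$-Lipschitz for every isometric copy $K\subset\Sd^n_+$ of $D_\alpha$.
\end{prop}

\begin{proof}
Otherwise, letting $\alpha\to0$ along a subsequence, we obtain a uniform limit $T=\gamma\circ\theta$ of optimal maps. Here $\gamma:[0,\pi]\to\Sd^n$ is a unit speed geodesic and $\theta:\Sd^n_+\to[0,\pi]$ is $L$-Lipschitz. The law of $\theta$ has density proportional to $\sin^{n-1}$, as does the law of $d(e_2,\cdot)$ under each $\sigma_{D_\alpha}$. So $\theta$ is onto and $\sigma_+(\theta<a)\leq Ca^n$. Moreover, for all $x,\tilde x$,
\begin{equation}\label{eq:cmono}
c(x,T(x))+c(\tilde x,T(\tilde x))\leq c(x,T(\tilde x))+c(\tilde x,T(x)).
\end{equation}

Choose $q,\tilde q$ with $\theta(q)=0$ and $\theta(\tilde q)=\pi$. If $q=-\gamma(0)$, then \eqref{eq:cmono} reads $\pi^2+d^2(\tilde q,q)\leq d^2(\tilde q,-q)$, which forces $\tilde q=q$ and is absurd. So $c$ is smooth near $(q,\gamma(0))$, with nondegenerate mixed derivative. In particular the linear form $\ell=-\partial_s\,d_xc(q,\gamma(s))|_{s=0}$ is nonzero.

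Let $E$ be the tangent cone of $\Sd^n_+$ at $q$, which is the tangent space or a half of it. Along a sequence $a\to0$, the functions $\xi\mapsto\theta(\exp_q(a\xi))/a$ converge locally uniformly on $E$ to a Lipschitz function $\theta_0$ with $\theta_0(0)=0$. By Fatou's lemma, $\{\theta_0<1\}$ has finite volume. Dividing \eqref{eq:cmono} by $a^2$ gives in the limit
\[
\ell(\xi-\tilde\xi)\,\big(\theta_0(\xi)-\theta_0(\tilde\xi)\big)\geq0\qquad\text{for all }\xi,\tilde\xi\in E.
\]
Take $\tilde\xi$ in the interior of $E$ with $\theta_0(\tilde\xi)<1$. Then $\{\theta_0<1\}$ contains $E\cap\{\ell<\ell(\tilde\xi)\}$. This is an intersection of at most two half-spaces, with nonempty interior. Since $n\geq2$, it has infinite volume, a contradiction.
\end{proof}

\section{Target domains containing the pole}\label{sec:pole}

In this section $c$ is the logarithmic cost. We show that Theorem \ref{thm:tear} stops exactly when the target reaches the pole. Write $y'=(y_1,\dots,y_n)$, so that $y\mapsto y'$ maps $\Sd^n_+$ bijectively onto the closed unit ball $\bar B\subset\R^n$. Let $d_H$ be the distance on $\Sd^n_{++}$ with length element $|dx|/x_{n+1}$. This is the hemisphere model of hyperbolic space, and $y\mapsto y'$ identifies it with the Klein model. Contractions of the Klein metric also appear in \cite{WS}, in connection with Santal\'o inequalities.

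\begin{thm}\label{thm:hyp}
Let $V:\bar B\to\R\cup\{+\infty\}$ be convex, and suppose that $d\nu(y)=e^{-V(y')}d\sigma_+(y)$ is a probability measure. The optimal map from $\sigma_+$ to $\nu$ for the logarithmic cost has a version $T:\Sd^n_{++}\to\Sd^n_{++}$ that is $1$-Lipschitz for $d_H$. In particular,
\begin{equation}\label{eq:local}
\limsup_{\tilde x\to x}\frac{d(T(x),T(\tilde x))}{d(x,\tilde x)}\leq\frac{T(x)_{n+1}}{x_{n+1}}\leq\frac1{x_{n+1}}\qquad\text{for all }x\in\Sd^n_{++}.
\end{equation}
\end{thm}

\begin{cor}\label{cor:half}
Let $K\subset\Sd^n_+$ be a convex body containing $N$, and let $W:K\to\R$ be geodesically convex and minimal at $N$. Then Theorem \ref{thm:hyp} applies to the probability measure proportional to $e^{-W}\mathbf 1_K\sigma_+$. Consequently, for the logarithmic cost and every $n\geq2$,
\[
\sup\big\{\sigma_+(K):T_K\text{ has no continuous version on }\Sd^n_{++}\big\}=\frac12,
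\]
where $K$ ranges over all convex bodies in $\Sd^n_+$. The supremum is not attained.
\end{cor}

\begin{proof}
Let $y,\tilde y$ be interior points of $K$, with geodesic midpoint $q$. Then $(y'+\tilde y')/2=\lambda q'$, where $\lambda=|y+\tilde y|/2\in(0,1]$. The point $\hat q\in\Sd^n_+$ above $\lambda q'$ lies on the geodesic from $N$ to $q$. It is therefore interior to $K$, and
\[
W(\hat q)\leq W(q)\leq\tfrac12\big(W(y)+W(\tilde y)\big).
\]
So the projection of the interior of $K$ is open and midpoint convex, hence convex. On this set $W$ is a continuous midpoint convex function of $y'$, hence convex. Extending it by $+\infty$ proves the first assertion.

If a convex body $K\subset\Sd^n_+$ does not contain $N$, there is a unit vector $a$ with $a_{n+1}<0$ and $K\subset\{a\cdot y\geq0\}$. Then $\sigma_+(K)\leq1-d(a,N)/\pi<1/2$. Together with Theorem \ref{thm:tear}, this proves the rest.
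\end{proof}

\begin{rem}
For targets that are radial around $N$, the monotone radial map is optimal for every admissible cost. So \eqref{eq:local} holds for the quadratic optimal maps onto the measures proportional to $e^{-d^2(\cdot,N)/\varepsilon}\sigma_+$. Their Lipschitz constants tend to infinity as $\varepsilon\to0$ by \cite{FFGZ}, and we see that this can only happen near the equator.
\end{rem}

We will prove Theorem \ref{thm:hyp} by showing that $e^v$ is a convex function of $y'$. We first recall the equation of the reflector antenna problem (see \cite{GW}). For a positive $C^2$ function $w$ on $\Sd^n$, set
\[
\eta=\frac{w^2+|\nabla w|^2}{2w},\qquad S(y)=\frac{wy+\nabla w}{\eta}-y,\qquad\mathcal M=\nabla^2w+(w-\eta)I,\qquad\rho_w=\frac{\det\mathcal M}{\eta^n}.
\]
The point $x=S(y)$ is the only point of $\Sd^n\setminus\{-y\}$ for which $y$ is critical for $\log w+c(x,\cdot)$. The Hessian of this function at $y$ is then $\mathcal M/w$. Differentiating $\eta(S+y)=wy+\nabla w$ shows that $\eta\,dS(\xi)-\mathcal M\xi$ is parallel to $S+y$. This vector is not tangent to the sphere at $S$, and the reflection in $(S+y)^\perp$ maps $y^\perp$ onto $S^\perp$. So $\eta\,dS(\xi)$ is the image of $\mathcal M\xi$ under that reflection, and
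\begin{equation}\label{eq:dS}
\eta\,|dS(\xi)|=|\mathcal M\xi|.
\end{equation}

\begin{lem}\label{lem:smooth}
If $\nu=\rho\,\sigma$ with $\rho$ smooth and positive, then $w=e^v$ is smooth, $\mathcal M>0$, $\rho_w=\rho$, and $S$ is a diffeomorphism with inverse $T$. Conversely, if $\mathcal M>0$ everywhere, then $\log w$ is, up to a constant, the potential $v$ of the probability measure $\rho_w\sigma$. Modulo constants, $v$ depends continuously on $\log\rho$ in the $C^\infty$ topology.
\end{lem}

\begin{proof}
For the logarithmic cost, the potentials between two smooth positive densities on $\Sd^n$ are smooth \cite[Theorem 2.4 and Section 2.2]{Loe11}. So $S$ and $T$ are smooth and inverse to each other. Since $y$ minimizes $v+c(S(y),\cdot)$, we have $\mathcal M\geq0$, and \eqref{eq:dS} gives $\mathcal M>0$ and $\rho_w=\rho$.

If $\mathcal M>0$, then $S$ is a local diffeomorphism of $\Sd^n$, hence a diffeomorphism as $n\geq2$. It sends $\rho_w\sigma$ to $\sigma$. For each $x$, the minimum of $\log w+c(x,\cdot)$ is attained at its only critical point $S^{-1}(x)$. This proves the converse.

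Finally, consider the map $(v,s)\mapsto\log\rho_{e^v}+s$ from $(C^{k+2,1/2}/\R)\times\R$ to $C^{k,1/2}$, near a solution. Its differential is $(\phi,s)\mapsto\mathcal L\phi+s$, where $\mathcal L$ is elliptic without zeroth order term. The differential is injective by the maximum principle and has index zero. The inverse function theorem and the converse just proved give the continuous dependence.
\end{proof}

Suppose now that $w$ is smooth and even in $y_{n+1}$. By Whitney's theorem on even functions \cite{Whi}, it is a smooth function of $z=y'\in\bar B$ up to the boundary, and this identification is continuous for the $C^\infty$ topologies. With Euclidean derivatives in $z$, set
\[
p=Dw,\qquad H=D^2w,\qquad b=w-z\cdot p,\qquad G=I-zz^T.
\]
Let $P:y^\perp\to\R^n$ be the projection $\xi\mapsto\xi'$, so that $PP^*=G$. We have $\nabla w=(p,0)-(z\cdot p)y$ and $\nabla^2w=P^*HP-(z\cdot p)I$. Hence
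\begin{equation}\label{eq:ball}
m:=b-\eta=\frac{b^2-|p|^2}{2w},\qquad\mathcal M=mI+P^*HP,\qquad S(y)_{n+1}=\frac m\eta\,y_{n+1}.
\end{equation}
The matrix $M=mI+GH$ has the same eigenvalues as $\mathcal M$. So, when $\mathcal M>0$,
\begin{equation}\label{eq:MA}
\log\rho_w=\log\det M-n\log\eta\qquad\text{on }\bar B.
\end{equation}

We obtain convexity by deformation, following the method of Caffarelli and Friedman \cite{CF} (see also \cite{BG}). Equation \eqref{eq:MA} degenerates on $\partial B$, and the next lemma covers these points too.

\begin{lem}\label{lem:null}
Let $w$ be smooth, positive and even in $y_{n+1}$, with $\mathcal M>0$ and $H\geq0$ everywhere. If $H(z)e=0$ for some $z\in\bar B$ and $e\neq0$, then $\partial_e^2\log\rho_w(z)\geq0$.
\end{lem}

\begin{proof}
Dots denote derivatives in the direction $e$, and everything is evaluated at $z$. Since $Me=me$, we have $m>0$. The nonnegative function $\partial_e^2w$ vanishes at $z$, so its gradient there is
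\[
\dot He=-sz,\qquad\text{where }s\geq0\text{ and }s(1-|z|^2)=0.
\]
Using $Db=-Hz$, we find $\ddot w=0$, $\dot p=0$, $\ddot p=-sz$, $\dot b=0$ and $\ddot b=s$. So $b^2-|p|^2$ has first derivative $0$ and second derivative $2sw$. With $\kappa=\dot w/w$, this gives
\begin{equation}\label{eq:m}
\dot m=-\kappa m,\qquad\ddot m=s+2\kappa^2m,\qquad\ddot\eta=-2\kappa^2m\leq0.
\end{equation}
Thus $\partial_e^2(-\log\eta)\geq0$, and it remains to treat $\log\det M$.

We first remove the derivatives of $G$. Put $M_1=\dot mI+G\dot H$ and $M_2=\ddot mI+G\ddot H$. From $\dot G=-ez^T-ze^T$ and $\ddot G=-2ee^T$ we get
\[
\dot M=M_1-e(Hz)^T,\qquad\ddot M=M_2-2e(\dot Hz)^T+2s\,zz^T.
\]
As $sGz=0$, we have $M_1e=\dot me$ and $sz^TM=smz^T$. Since $e$ is an eigenvector of $M$ and $M_1$ and is orthogonal to $Hz$, the last term of $\dot M$ does not contribute to $\tr((M^{-1}\dot M)^2)$. Each of the last two terms of $\ddot M$ contributes $2s/m$ to $\tr(M^{-1}\ddot M)$. Therefore
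\[
\partial_e^2\log\det M=\frac{4s}m+\tr(M^{-1}M_2)-\tr\big((M^{-1}M_1)^2\big).
\]
The two traces form the second derivative of $\log\det(mI+GH)$ with $G$ frozen at $z$. Let $R$ be the constant matrix $G(z)^{1/2}$, and let $A=mI+RHR$. This symmetric matrix has the same eigenvalues as $mI+R^2H$. So it is positive definite at $z$, and
\begin{equation}\label{eq:frozen}
\partial_e^2\log\det M\geq\tr(A^{-1}\ddot A)-\tr\big((A^{-1}\dot A)^2\big).
\end{equation}

Let $\xi,\zeta\in\R^n$. There is a curve $z_t$ in $\bar B$, defined for small $|t|$, with $z_0=z$, initial velocity $R\xi$ and initial acceleration $-|R\xi|^2z$. Indeed, if $|z|=1$, then $R\xi\perp z$ and a geodesic of $\partial B$ will do. The function $t\mapsto H(z_t)(e+tR\zeta,e+tR\zeta)$ is nonnegative and vanishes at $0$. Its second derivative there is
\[
\ddot H(R\xi,R\xi)+s|R\xi|^2+4\dot H(R\xi,R\zeta)+2H(R\zeta,R\zeta)\geq0.
\]
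Adding the nonnegative quantity $s(|\xi|^2-|R\xi|^2)+2m|\zeta-\kappa\xi|^2$ and using \eqref{eq:m}, we obtain
\[
\ddot A(\xi,\xi)+4\dot A(\xi,\zeta)+2A(\zeta,\zeta)\geq0.
\]
The choice $\zeta=-A^{-1}\dot A\xi$ gives $\ddot A\geq2\dot AA^{-1}\dot A$. So the right-hand side of \eqref{eq:frozen} is at least $\tr((A^{-1}\dot A)^2)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyp}]
Assume first that $V$ is smooth on $\bar B$, with $D^2V>0$. Let $w_0=1+\varepsilon|z|^2$. The linearization of $w\mapsto\log\rho_w$ at $w=1$ is twice the spherical Laplacian, so
\[
V_0:=-\log\rho_{w_0}=4\varepsilon\big((n+1)|z|^2-n\big)+O(\varepsilon^2)\qquad\text{in }C^2(\bar B).
\]
Fix $\varepsilon>0$ so small that $\mathcal M>0$ for $w_0$ and $D^2V_0>0$.

For $t\in[0,1]$ let $V_t=(1-t)V_0+tV$. Let $v_t$ be the potential of the probability measure on $\Sd^n$ proportional to $e^{-V_t(y')}\sigma$, and put $w_t=e^{v_t}$. By Lemmas \ref{lem:dual}(iii) and \ref{lem:smooth}, this is a continuous path in $C^\infty(\bar B)$ starting at $w_0$. The set of $t$ such that $D^2w_t>0$ on $\bar B$ is open and contains $0$. It is also closed. Indeed, at a limit point we have $D^2w_t\geq0$, and a null vector $e$ would give $\partial_e^2V_t\leq0$ by Lemma \ref{lem:null}. Hence $D^2w_1>0$.

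For $w=w_1$, \eqref{eq:ball} now gives $\mathcal M\geq mI$. The diffeomorphism $S$ preserves $\Sd^n_{++}$ by Lemma \ref{lem:dual}(iii). On this set, \eqref{eq:dS} and \eqref{eq:ball} yield
\[
|dS(\xi)|\geq\frac m\eta\,|\xi|=\frac{S(y)_{n+1}}{y_{n+1}}\,|\xi|.
\]
So $T=S^{-1}$ is $1$-Lipschitz for $d_H$.

A general $V$ is the almost everywhere limit of smooth functions $V^j$ with $D^2V^j>0$ that are uniformly bounded below. To construct them, mollify maxima of finitely many affine minorants of $V$ and add $|z|^2/j$. By Lemma \ref{lem:dual}(ii), the corresponding maps converge almost everywhere to $T$. Since $T(x)\in\Sd^n_{++}$ for almost every $x\in\Sd^n_{++}$, the map $T$ is $1$-Lipschitz for $d_H$ on a set of full measure. It extends to $\Sd^n_{++}$ because $d_H$ is complete.
\end{proof}

The proof uses the algebraic form of the logarithmic cost. For the quadratic cost, Theorem \ref{thm:tear} shows that the supremum in Corollary \ref{cor:half} is at least $1/2$. Equality would follow from a positive answer to the following question.

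\begin{question}
If a convex body $K\subset\Sd^n_+$ contains $N$, is the quadratic optimal map from $\sigma_+$ to $\sigma_K$ continuous on $\Sd^n_{++}$?
\end{question}

\end{document}
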